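# Speed optimization over a path with $k$ late customers

Claude

*Autonomous unpublished manuscript*

**Abstract**

He, Zhang and Nip solve the speed optimization problem over a path with heterogeneous convex arc costs, and use the intermediate steps of their algorithm to spot deadlines that stand in the way of fuel savings. We study the exact version of that task: choose at most $k$ customers to serve late so that the cost over $n$ arcs is smallest. We count operations on real numbers, and charge a call to an exact speed optimization solver only its number of arcs. In this model, $O(nk^2\log(2n/k))$ work suffices. We prove two lower bounds for $k\le n/10$, on routes where several customers may share a port. If general fuel curves are given by an oracle, randomized algorithms need $\Omega(nk^2)$ work. If the curves come from either fuel model in the experiments of He et al., and every coefficient is given, exact deterministic algorithms still need $\Omega(\min\{nk^2,n^2\})$ work. Neither bound relies on a complexity conjecture.

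**Keywords.** speed optimization; service quality; lower bounds; algebraic computation trees

## 1 Introduction

A carrier can often save fuel by renegotiating a few delivery deadlines, and needs to know which ones. He, Zhang and Nip [6] address this question in their study of speed optimization over a path (SOOP), where each arc has its own convex fuel curve and each customer has a time window. Their algorithm repeatedly fixes the most violated window of a relaxation. In a case study they read the fixed windows as bottlenecks and compute the saving from moving one. Advice on service quality is thus a by-product of a single solve.

We ask how far this can be taken if the advice has to be optimal.

**The $k$-SOOP:** Given an instance of the SOOP, which set of at most $k$ deadlines should be waived to make the cost as small as possible?

We grant a perfect improvement of [6], namely an exact SOOP solver that takes linear time. Work is counted in unit-cost operations on real numbers. Our results for a path with $n$ arcs are as follows. The lower bounds assume $k\le n/10$ and allow customers to share a port.

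- The $k$-SOOP can be solved deterministically with $O(nk^2\log(2n/k))$ work (Theorem 1).

- For general fuel curves given by an oracle, $\Omega(nk^2)$ work is necessary, even with randomization (Theorem 2). The complexity is therefore $\Theta(n^3)$ at $k=\lfloor n/10\rfloor$.

- For the explicit curves $(v-\gamma_i)^2$, or $v^2+\gamma_i/v$, exact deterministic algorithms need $\Omega(\min\{nk^2,n^2\})$ work (Theorem 3). These curves are special cases of the maritime and road models tested in [6].

The third result is the main one. The algorithm sees all $O(n)$ input numbers and only has to name $k$ customers. Still, for $k\le\sqrt n$, it must do the work of order $k^2$ complete solves.

Section 2 discusses earlier work, and Section 3 defines the model. Section 4 gives the algorithm. Section 5 constructs a route with many tied choices, from which Sections 6 and 7 derive the lower bounds. Section 8 concludes.

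## 2 Literature Review

Speed optimization with time windows was introduced in [5]. For a common fuel curve, an exact recursive algorithm is given in [11], and [6] treats heterogeneous curves. The problem is a resource allocation problem with nested constraints. For that class, the maximum-violation method is developed further in [16], and an $\epsilon$-accurate solution with $m$ constraints and resource total $B$ is found in $O(n\log m\log(nB/\epsilon))$ time in [15]. The lower bounds of [8] for resource allocation concern the dependence on the resource total and the accuracy. These works keep the set of constraints fixed. We know of no earlier bounds for the $k$-SOOP with heterogeneous curves.

Optimization with $k$ violated constraints is studied in computational geometry. A general method is given in [10]. The closest result is the $O(k^2n\log n)$ algorithm of [7] for a Euclidean shortest path that may cross $k$ convex obstacles. It has one cost function for the whole path, and so corresponds to the homogeneous case. Our algorithm borrows the idea behind the quadratic kernel for vertex cover [4].

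The counting method of [3] is the standard tool for algebraic computation trees, and typically gives bounds of order $n\log n$. Branches of algebraic functions are used in [13, 12] to bound the work of *evaluating* expressions with radicals. Degree arguments are applied to decision problems in [9] and to geometric optimization in [1]. We build on these ideas. Since our output is a finite set, we attach an algebraic function to the inputs at which the output changes. The main task is to produce such inputs with order $k^2$ independent ties.

## 3 Problem description

We use the notation of [6]. Arc $i\in[n]$ joins nodes $i$ and $i+1$. It has length $d_i\ge0$, speed limits $l_i,u_i$, and a continuously differentiable, strictly convex cost $c_i(v)$ per unit distance. Arcs of length zero join customers in the same port. The SOOP is
$$\min\Big\{\sum_i d_ic_i(v_i):\ t_{i+1}\ge t_i+d_i/v_i,\ \ a_i\le t_i\le b_i,\ \ l_i\le v_i\le u_i\Big\}.\tag{1}$$
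We call $a_i$ a release time and $b_i$ a deadline. As in [6], the instance is feasible, $a_1=b_1=0$, $a_{n+1}=b_{n+1}=H$, and $c_i'(v_i^*)=0$ for some $v_i^*\in[l_i,u_i]$. All windows lie in $[0,H]$.

A *waiver* is a set $S\subseteq\{2,\dots,n\}$ with $|S|\le k$. Its cost is the value of (1) after $b_j$ is replaced by $H$ for each $j\in S$. Release times stay in force. The $k$-SOOP asks for a waiver of minimum cost.

By [6, Propositions 1 and 4], problem (1) amounts to minimizing $\sum_i f_i(t_{i+1}-t_i)$ subject to the windows. Here
$$f_i(x)=d_ic_i(\max\{v_i^*,d_i/x\})\qquad(x\ge d_i/u_i)$$
is convex and nonincreasing, and $f_i=0$ on $[0,\infty)$ if $d_i=0$. The KKT conditions say that a feasible schedule is optimal if and only if there are *prices* $\lambda_i\in-\partial f_i(t_{i+1}-t_i)$ with
$$\lambda_j<\lambda_{j-1}\ \Rightarrow\ t_j=b_j,\qquad \lambda_j>\lambda_{j-1}\ \Rightarrow\ t_j=a_j.\tag{2}$$
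Prices are nonnegative, and vanish where the vessel waits. If $d_i>0$, then $\lambda_i\ge v_i^2c_i'(v_i)$, with equality unless $v_i=u_i$.

The optimal speeds on arcs of positive length are unique. They determine the *earliest optimal schedule* through $t_{i+1}=\max\{a_{i+1},t_i+d_i/v_i\}$.

**Work.** An arithmetic operation, a square or cube root, or a comparison takes one unit of work. A *solver call* returns the optimal speeds of a feasible instance of (1) with $s$ arcs, and takes $s$ units. We consider two kinds of input.

- *Oracle input.* The curves are arbitrary, subject to the assumptions above. Evaluating $c_i(v)$ and $c_i'(v)$ takes one unit. A solver call may combine any curves of the route with any lengths, limits and windows.

- *Explicit input.* Either all curves are $c_i(v)=(v-\gamma_i)^2$ (maritime), or all are $c_i(v)=v^2+\gamma_i/v$ (road), with $\gamma_i\ge0$. All data are given as real numbers. For each $n$ and $k$, an algorithm is a finite decision tree and may use arbitrary real constants. It may call the solver on any instance of the same family whose data it has computed.

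## 4 The proposed algorithm

The algorithm lists the pairs of nodes that can be consecutive tight deadlines, and joins them by dynamic programming. Write $\tau(i,j)=\sum_{i\le l<j}d_l/u_l$.

Fix nodes $s\le m<e$, a time $\alpha$, and a time $\beta\in\{b_e,H\}$. For $A\subseteq\{s+1,\dots,e-1\}$ let
$$\alpha(A)=\min\big(\{\alpha,\ \beta-\tau(s,e)\}\cup\{b_j-\tau(s,j):j\in A\}\big).$$
Let $t^A$ be the earliest optimal schedule on $[s,e]$ with $t_s=\alpha(A)$, $t_e=\beta$, all interior release times, and the deadlines in $A$. This problem is feasible, because feasibility of (1) gives $a_i+\tau(i,j)\le b_j$ for $i\le j$.

A node $j\in A$ is *tight* if $t^A_j=b_j$. The *bracket* of $A$ is the pair $(p,q)$, where $p$ is the last tight node up to $m$ and $q$ is the first tight node after $m$. If there is no such node, we use $s$ or $e$ respectively.

**Algorithm 1** Listing candidate pairs

```
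function PEEL(s, e, m, α, β)
    A ← {s+1, ..., e−1}
    repeat k+1 times, stopping after a round that removes nothing:
        compute the bracket (p, q) of A, and set A ← A \ {p, q}
    return the nodes removed from A

procedure PAIRS(s, e)
    if s = e then return
    m ← ⌊(s+e)/2⌋
    for each x in PEEL(s, e, m, H, H) ∪ {s, e}
        if x ≤ m then list (x, q) for q in PEEL(x, e, x, b_x, H) ∪ {e}
        else list (p, x) for p in PEEL(s, x, x−1, H, b_x) ∪ {s}
    PAIRS(s, m); PAIRS(m+1, e)
```

**Theorem 1.** *For $1\le k\le n$ and either kind of input, the $k$-SOOP can be solved deterministically with $O(nk^2\log(2n/k))$ work.*

We prepare the proof with two propositions. The first uses a standard lattice argument [14].

**Proposition 1.** *Let $t$ be the earliest optimal schedule on a subpath, with given end times and a set $A$ of enforced deadlines.*

1. *If the end times are increased or deadlines are dropped, and the problem stays feasible, then the new earliest optimal schedule $t'$ satisfies $t'\ge t$.*
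2. *The restriction of $t$ to a shorter subpath is the earliest optimal schedule for its own end times. This remains true if any deadlines that are not tight are dropped.*

*Proof.* 1. The componentwise minimum $t\wedge t'$ is feasible for the old problem, and the maximum $t\vee t'$ is feasible for the new one. By convexity of each $f_i$, their total cost is at most that of $t$ and $t'$. So $t\wedge t'$ is optimal for the old problem, and $t\le t'$.

2. The schedule $t$ is the unique lexicographic minimizer of the cost and then $\sum_jt_j$. If the shorter subpath had a lexicographically better schedule, a small step toward it would improve $t$. Such a step violates no deadline that is not tight. □

Fix an optimal waiver $S$ and its earliest optimal schedule $t^*$. The *anchors* are the nodes $1$ and $n+1$, and the nodes $j\notin S$ with $t^*_j=b_j$.

**Proposition 2.** *Let $p,q$ be consecutive anchors with $s\le p\le m<q\le e$ and $(p,q)\ne(s,e)$. Suppose $t_s^*\le\alpha$, with equality if $p=s$, and $t_e^*\le\beta$, with equality if $q=e$. Then* PEEL$(s,e,m,\alpha,\beta)$ *removes $p$ or $q$.*

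*Proof.* Suppose it removes neither. Either some round removes nothing, or $k+1$ rounds remove disjoint sets. So some round removes no node of $S$. Let $A$ be the set at the start of that round, and let $(p',q')$ be its bracket. Then
$$D=\{p,q,p',q'\}\setminus\{s,e\}\subseteq A\setminus S.$$
We compute the bracket of $D$ in two ways.

First, $t^D\ge t^A$ by Proposition 1. Hence the two schedules agree at $q'$, and also at $p'$ if $p'>s$. If $p'=s$, we need $\alpha(D)=\alpha(A)$. This is clear unless the minimum defining $\alpha(A)$ is attained at some $j\in A$. In that case $j$ is tight, and $t^A$ runs at top speed without waiting from $s$ to $j$. The first tight node $q'$ then attains the minimum too, and $q'\in D$.

So the schedules agree at $p'$ and $q'$. By Proposition 1 they agree on $[p',q']$, and the bracket of $D$ is $(p',q')$.

Second, $t^*$ meets the deadlines in $D$, and so $t_s^*\le\alpha(D)$. Proposition 1 gives $t^D\ge t^*$ on $[s,e]$. The two schedules therefore agree at $p$ and $q$, and hence on $[p,q]$. So the bracket of $D$ is $(p,q)$.

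Thus $(p,q)=(p',q')$. One of these nodes is interior, and it was removed in this round, a contradiction. □

*Proof of Theorem 1.* Run PAIRS$(1,n+1)$. Any consecutive anchors $p<q$ satisfy $s\le p\le m<q\le e$ in some recursive call. One of them occurs as $x$ in that call, either because it is $s$ or $e$, or by Proposition 2. If the other is $s$ or $e$, the pair is listed directly. Otherwise it is listed by a second application of Proposition 2.

For each listed pair, compute the earliest optimal schedule from $t_p=b_p$ to $t_q=b_q$ with no interior deadlines. Discard the pair if this is infeasible. Otherwise record the cost and the number of late customers.

Every chain of pairs from $1$ to $n+1$ gives a schedule. By Proposition 1, the chain of anchors gives $t^*$. So the late customers of a cheapest chain with at most $k$ of them form an optimal waiver. Dynamic programming finds this chain with $O(k)$ work per pair.

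A recursive call on $L$ arcs lists $O(\min\{k,L\}^2)$ pairs. Listing and evaluating them takes $O(L\min\{k,L\}^2)$ work. Summing over the recursion gives $O(nk)$ pairs and $O(nk^2\log(2n/k))$ work. □

## 5 A route with many tied waivers

We now build a route on which
$$R=(k+1)(k+2)/2$$
waivers are optimal, and each leaves a different amount of time for the same section of the route. Define

- $C_0(x)=2\ln(1-x)-\ln x$ for $0<x\le1/4$,
- $C_1(T)=-\ln T$ for $2\le T\le3$,
- $C_2(y)=2\ln y-\ln(y-1)$ for $5/2\le y\le3$.

All three have positive second derivatives. Also $C_0'<-4$, $-1/2\le C_1'\le-1/3$, and $0<C_2'<1/5$. The cross-ratio $\rho=\frac{1-x}{x}\cdot\frac{y}{y-1}$ satisfies $y-x=(\rho+1)x(y-1)$, so
$$C_0(x)+C_1(y-x)+C_2(y)=\ln\frac{\rho^2}{\rho+1}.\tag{3}$$

Let $\delta=1/(10k)$. Define increasing sequences $x_0,\dots,x_k$ and $y_0,\dots,y_k$ by
$$\frac{1-x_i}{x_i}=3k\,e^{\delta(k-i)},\qquad \frac{y_j}{y_j-1}=\frac32\,e^{\delta(k-j)}.$$
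Then $x_i\in[\frac1{5k},\frac1{3k+1}]$ and $y_j\in[\frac52,3]$. The value of (3) at $(x_i,y_j)$ depends only on $i+j$. We call it $\Phi_{i+j}$, and note that it strictly decreases with $i+j$.

Treating the indices as continuous gives $dx_i/di=\delta x_i(1-x_i)$ and $dy_j/dj=\delta y_j(y_j-1)$. Hence
$$x_{i+1}-x_i\ge\frac1{100k^2},\qquad x_k-x_0\le\frac\delta3,\qquad y_{j+1}-y_j\ge3\delta.$$
So the $R$ numbers $T_r=y_j-x_i$, for pairs $r=(i,j)$ with $i+j\le k$, are at least $1/(100k^2)$ apart.

The route has four special ports with $k+1$ customers each. Time at ports 1 and 2 is measured from origins to be chosen later.

- At port 1 the deadlines are $x_0,\dots,x_k$.
- At port 2 the deadlines are $y_0,\dots,y_k$.
- At port 3 every window is $[E,E]$, for some time $E$.
- At port 4 the deadlines are $E+z_0,\dots,E+z_k$.

Ports 1, 2 and 4 impose no release times. One arc leads from port 3 to port 4, and one from port 4 to the destination, with $H=E+2$. Both have length 1 and curve $v^2$. Here and below, lower speed limits are zero, and unspecified upper limits are too large to bind.

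Reaching port 4 at time $E+z$ makes these two arcs cost $Z(z)=z^{-2}+(2-z)^{-2}$. This function decreases from $\infty$ to $2$ on $(0,1]$. For a large constant $K$, we can therefore choose $z_0<\dots<z_k<1$ with
$$Z(z_m)=K-\Phi_{k-m}.$$

Three sections remain, ending at ports 1, 2 and 3. If $x$ and $y$ are the times at ports 1 and 2, their minimum costs are convex functions $\hat C_0(x)$, $\hat C_1(y-x)$ and $\hat C_2(y)$. We call the route a *realization* if the following hold at the points $x_i$, $T_r$ and $y_j$ respectively.

- **(a)** The three functions have subgradients in $(-\infty,-4]$, $(-4,-1/5)$ and $[0,1/5]$.
- **(b)** They agree with $C_0$, $C_1$ and $C_2$ up to additive constants.

For a waiver $S$, let $i,j,m$ be the smallest indices not waived at ports 1, 2 and 4. Then $i+j+m\le k$. We call $r=(i,j)$ the *type* of $S$. Exactly one waiver $S_r$ of each type has $i+j+m=k$.

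**Proposition 3.** *Under (a), the cost of $S$ is*
$$\hat C_0(x_i)+\hat C_1(T_r)+\hat C_2(y_j)+Z(z_m).\tag{4}$$
*In a realization, the optimal waivers are exactly the $R$ sets $S_r$.*

*Proof.* Some deadline at port 3 is kept, so service there starts at time $E$. Costs do not increase with travel time, so all customers of a special port may be served at one time.

The first three sections then minimize $\hat C_0(x)+\hat C_1(y-x)+\hat C_2(y)$ over $x\le x_i$ and $y\le y_j$. By (a), this function has a subgradient with two negative entries at $(x_i,y_j)$, so that point is optimal. The last two arcs cost $Z(z_m)$. This proves (4).

Under (b), expression (4) is a constant plus $\Phi_{i+j}-\Phi_{k-m}$. This difference is zero if $i+j+m=k$, and positive otherwise. □

## 6 A lower bound for general fuel curves

**Theorem 2.** *Let $n\ge40$ and $1\le k\le n/10$. A randomized algorithm that solves the $k$-SOOP with oracle input, with probability at least $2/3$ on every instance, needs $\Omega(nk^2)$ work in the worst case.*

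*Proof.* Let $f$ be smooth on a compact interval, with $f'<0<f''$. The curve $c(v)=f(1/v-L)$ is increasing, and
$$c''(v)=v^{-3}\big(f''/v+2f'\big).$$
This is positive on the corresponding speed interval when $L$ is large. So $c$ extends to an admissible fuel curve, and a unit arc with this curve costs $f(x)$ in time $L+x$.

Use one such arc for the first section, with $f=C_0$, and one for the third, with $f(x)=C_2(-x)$. For the middle section, $L=4$ suffices. Split it into $N=n-4k-4\ge n/2$ arcs of length $1/N$, each with $c(v)=-\ln(1/v-4)$ on $[1/7,1/6]$. This is a realization with $n$ arcs. Under a waiver of type $r$, every middle arc has speed $v_r=1/(4+T_r)$.

Let $\eta=10^{-4}/k^2$. The intervals $I_r=(v_r-\eta,v_r+\eta)$ are disjoint and lie in $[1/7,1/6]$. Fix a smooth function $\psi$ with compact support in $(-1,1)$, with $\psi(0)>0$ and $|\psi''|<\min_{[1/7,1/6]}c''$.

Instance $(l,r)$ is obtained by subtracting $\eta^2\psi((v-v_r)/\eta)$ from the curve of middle arc $l$. The curve stays strictly convex. The cost of $S_r$ falls by at least $\eta^2\psi(0)/N$. Waivers of other types keep their costs, because a local optimum of (1) is global. So every correct answer has type $r$.

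Fix the random choices of an algorithm with work at most $W$, and run it on the unperturbed route. Say that it *inspects* $(l,r)$ if it evaluates the curve of arc $l$ in $I_r$, or if a solver call returns a speed in $I_r$ for that curve. At most $W$ pairs are inspected.

If $(l,r)$ is not inspected, the run on instance $(l,r)$ is identical, again because local optima are global. So the algorithm is correct on at most $W+N$ of the $NR$ instances. Averaging over the random choices gives $W+N\ge2NR/3$. Since $R\ge3$, we get $W\ge NR/3$. □

The planted saving is $\Omega(1/(nk^4))$, so this bound does not depend on exponentially small cost differences.

## 7 A lower bound for the maritime and road models

With explicit input, nothing can be hidden in a fuel curve. We show instead that the inputs at which all $R$ waivers tie have a very high algebraic degree.

**Theorem 3.** *Let $n$ be sufficiently large and $1\le k\le n/10$. For either explicit family, every deterministic algorithm that always returns an optimal waiver needs $\Omega(\min\{nk^2,n^2\})$ work in the worst case. This holds even if only $O(k)$ windows differ from $[0,H]$.*

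Heterogeneity is essential here. If all arcs have the same curve and speed limits, the arcs between consecutive nontrivial windows can be merged. Theorem 1 then solves an instance with $O(k)$ such windows with $O(n+k^3)$ work. At $k=\lfloor n^{1/3}\rfloor$ this is $O(n)$, against $\Omega(n^{5/3})$ for heterogeneous arcs.

### 7.1 Instance construction

Number the types so that $T_1<\dots<T_R$. Put $\lambda_r=1/T_r$ and $s_r=(2T_r)^{1/3}$. We call the reciprocal of a speed its *pace*.

**Proposition 4.** *There is a realization with at most $20k^2$ arcs and $O(k)$ nontrivial windows in which every curve is $v^2$. Its middle section has no windows and satisfies $\hat C_1'(T_r)=-\lambda_r$. That section contains an arc whose speed limit does not bind and, for each $r<R$, an arc with $1/u\in(s_r,s_{r+1})$. None of its arcs has $1/u\in\{s_1,\dots,s_R\}$.*

*Proof.* Consider an arc with curve $v^2$, length $d$ and speed limit $1/\sigma$. At price $2/s^3$ it takes time $d\max\{s,\sigma\}$ and costs $d\max\{s,\sigma\}^{-2}$.

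*The middle section.* Parametrize $C_1$ by $s=(-2/C_1'(T))^{1/3}$. The inverse function $T(s)$ has $T'>0$ and $T''>0$. Take one arc of length $T'(s_1)$ with a nonbinding limit. Add a continuum of arcs, with total length $T''(\sigma)\,d\sigma$ at speed limit $1/\sigma$, for $s_1<\sigma<s_R$.

At price $2/s^3$, the total time has derivative
$$T'(s_1)+\int_{s_1}^sT''(\sigma)\,d\sigma=T'(s)$$
with respect to $s$. The total cost has derivative $-2s^{-3}T'(s)=\frac{d}{ds}C_1(T(s))$. Up to constants, time and cost are therefore $T(s)$ and $C_1(T(s))$.

On each open interval $(s_r,s_{r+1})$, Carathéodory's theorem replaces the continuum by at most three arcs with the same integrals of $1$, $\sigma$ and $\sigma^{-2}$. Time and cost at $s_1,\dots,s_R$ are unchanged. The constant in the time is absorbed by the origin at port 2.

*The first section.* The function $-1/C_0'(x)=2-x-2/(1+x)$ is positive, increasing and concave. So $x$ has positive first and second derivatives as a function of $s=(-2/C_0'(x))^{1/3}$. The same construction applies at $x_0,\dots,x_k$.

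*The third section.* Let $\mu_m$ be the slope of the secant of $C_2$ over $[y_{m-1},y_m]$, so that $0<\mu_1<\dots<\mu_k<1/5$. Choose paces $\sigma_m<\bar\sigma_m$ with
$$\frac{\sigma_m^{-2}-\bar\sigma_m^{-2}}{\bar\sigma_m-\sigma_m}=\mu_m.$$
Choose them so close together that the intervals $[2\bar\sigma_m^{-3},2\sigma_m^{-3}]$ are disjoint and lie in $(0,1/5)$.

Arc $m$ has length $d_m=(y_m-y_{m-1})/(\bar\sigma_m-\sigma_m)$ and speed limit $1/\sigma_m$. On the clock of port 2, its head has release time $y_0+\sum_{l\le m}d_l\bar\sigma_l$. The last of these times defines $E$.

Starting at $y_j$, sail the arcs $m\le j$ at pace $\sigma_m$ and the others at pace $\bar\sigma_m$. This is feasible, and the release time at the head of arc $m$ is tight for $m\ge j$. Give the arcs $m\le j$ price $2\sigma_j^{-3}$, and the arcs $m>j$ price $2\bar\sigma_m^{-3}$. These prices satisfy (2), so the schedule is optimal. Its cost is a constant plus $C_2(y_j)$, and the price of its first arc is a subgradient of $\hat C_2$ at $y_j$.

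The route has at most $3R+8k+3\le20k^2$ arcs, including those of length zero. □

Now insert $N$ *probe* arcs into the middle section. Probe $l$ has a small length $\varepsilon_l>0$ and a parameter $\gamma_l$ near 1. Write $w=(\varepsilon,\gamma)$, and let $w^0$ be the point with all $\varepsilon_l=0$ and all $\gamma_l=1$. For the curve $c$ with scalar parameter $\gamma$, define
$$\varphi_r(\gamma)=\min_{v>0}\{c(v)+\lambda_r/v\}.$$
Let $F_r$ be the cost of $S_r$. All windows stay fixed from now on.

**Proposition 5.** *There are $R-1$ arcs of the middle section, with length vector $\xi$ and original lengths $\xi^0$, such that the following hold for $(\xi,w)$ near $(\xi^0,w^0)$.*

1. *Every optimal waiver is one of the $S_r$.*
2. *Each $F_r(\xi,w)$ extends analytically to a full neighborhood of $(\xi^0,w^0)$. At $\xi=\xi^0$ and $\varepsilon=0$, we have $\partial F_r/\partial\varepsilon_l=\varphi_r(\gamma_l)$.*
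3. *For each type $o$, the Jacobian of $(F_r-F_o)_{r\ne o}$ with respect to $\xi$ is invertible.*

*Proof.* Let $\Theta_r$ be the actual duration of the middle section under type $r$. By duality,
$$\hat C_1(T_r)=\max_{\lambda\ge0}\Big\{\sum_i d_i\min_{0<v\le u_i}\big(c_i(v)+\lambda/v\big)-\lambda\Theta_r\Big\},$$
where the sum runs over the section.

At $(\xi^0,w^0)$ the maximizer is $\lambda_r$. No speed limit starts to bind at this price, so the expression in braces is analytic nearby. Its second derivative in $\lambda$ is negative, because of the arc with a nonbinding limit. By the implicit function theorem, the maximizer and the maximum are analytic in the lengths and in $\gamma$. In particular, condition (a) persists. Statements 1 and 2 follow from Proposition 3, continuity and the envelope theorem.

For statement 3, differentiate $(F_1,\dots,F_R)$ with respect to the lengths of the $R$ arcs named in Proposition 4. The arc with a nonbinding limit gives the column $(3s_r^{-2})_r$. An arc with $1/u\in(s_m,s_{m+1})$ gives the same entries for $r>m$, and strictly larger entries for $r\le m$.

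Subtract the former column from the others and place it last. The result is triangular with a positive diagonal, so the matrix is invertible. Some $R-1$ of the original columns are then independent modulo the all-ones vector. We choose those arcs. □

### 7.2 The degree argument

**Proposition 6.** *If $\kappa_1,\dots,\kappa_R$ are nonzero, then $h=\sum_r\kappa_r\varphi_r$ has $3^R$ distinct branches at $\gamma=1$ under complex analytic continuation.*

*Proof.* In the road model, $\varphi_r(\gamma)=3((\gamma+\lambda_r)/2)^{2/3}$. It has three branches, and its finite singular set is $B_r=\{-\lambda_r\}$.

In the maritime model, the minimizer solves $2v^2(v-\gamma)=\lambda_r$. This cubic is irreducible over $\mathbb C(\gamma)$, since it is linear in $\gamma$ with coprime coefficients. Its roots are distinct outside $B_r=\{\gamma:8\gamma^3=-27\lambda_r\}$. As $\varphi_r'=2(\gamma-v)$, they give three distinct branches of $\varphi_r$.

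In both models the sets $B_r$ are disjoint. Loops that each encircle one point of $B_r$, and no other singular point, generate a transitive permutation group on the branches of $\varphi_r$. They leave all branches of the other functions unchanged. So all $3^R$ combinations of branches occur.

Suppose two combinations have the same sum and differ at $r$. The difference of their two branches of $\varphi_r$ is then a linear combination of branches of the other functions, so it is invariant under this group. By transitivity, its average over the group is zero. The two branches are therefore equal, a contradiction. □

We also use the degree bound for quantifier elimination [2, Theorem 14.16]:

> Let $X\subseteq\mathbb R^{a+b}$ be defined by a Boolean combination of sign conditions on polynomials of degree at most $D\ge2$. Then its projection to $\mathbb R^a$ is defined in the same way by finitely many polynomials of degree at most $D^{O(b)}$. This degree bound does not depend on $a$ or on the number of polynomials.

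*Proof of Theorem 3.* Assume first that $k\le\sqrt n/10$. Complete the route to $n$ arcs with $N\ge n/2$ probes. Consider an algorithm with work at most $W$.

*Step 1: the inputs that reach a leaf.* Introduce a variable for the result of each operation on the path to the leaf. For each solver call, introduce its speeds, times and prices, constrained by feasibility and the KKT conditions. These are Boolean combinations of polynomial conditions of bounded degree. The inputs that reach the leaf are thus the projection of a set with $O(W)$ additional variables.

*Step 2: the tie as a minimum.* By Proposition 5, the equations $F_1=\dots=F_R$ have an analytic solution $\xi^*(w)$ on an open box $\Omega$ around $w^0$. It equals $\xi^0$ when $\varepsilon=0$. Let $\Omega^+$ be the part of $\Omega$ where all $\varepsilon_l>0$.

For a type $o$, put $\Delta=(F_r-F_o)_{r\ne o}$. Let $J$ be its Jacobian in $\xi$ at $(\xi^0,w^0)$, and define
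$$\ell(\xi)=\mathbf 1^{\top}J\xi,\qquad g(w)=\ell(\xi^*(w)).$$
We have $\Delta(\xi,w)=\bar J(\xi-\xi^*(w))$, where $\bar J$ is the average Jacobian along the segment. Hence
$$\ell(\xi)-g(w)=\mathbf 1^\top J\bar J^{-1}\Delta(\xi,w).$$

Take a small box $U$ around $\xi^0$, and shrink $\Omega$ so that $\xi^*(\Omega)\subseteq U$. If both boxes are small enough, the vector $\mathbf 1^\top J\bar J^{-1}$ is positive on $U\times\Omega$ for every $o$. On $U\times\Omega^+$ we obtain
$$S_o\text{ is optimal at }(\xi,w)\quad\Longrightarrow\quad \ell(\xi)\ge g(w).\tag{5}$$

*Step 3: an upper bound on the degree of $g$.* There are finitely many leaves. So one leaf is reached by $(\xi^*(w),w)$ for a non-null set of $w\in\Omega^+$. Its output is some $S_o$, and we fix this $o$. Define
$$Y=\{(w,\theta):\ w\in\Omega^+,\ \theta=\ell(\xi)\text{ for some }\xi\in U\text{ such that }(\xi,w)\text{ reaches the leaf}\}.$$
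By Step 1 and quantifier elimination, $Y$ is defined by finitely many nonzero polynomials of degree $2^{O(W+R)}$.

For each $w$ in our non-null set, (5) shows that $g(w)$ is the smallest $\theta$ with $(w,\theta)\in Y$. So $(w,g(w))$ is a boundary point of $Y$, and one of the polynomials vanishes there. Some single polynomial $P\ne0$ thus satisfies $P(w,g(w))=0$ on a non-null set. Since $g$ is analytic, this identity holds on all of $\Omega$.

*Step 4: a lower bound on the degree of $g$.* Differentiate $\Delta(\xi^*(w),w)=0$ at $\varepsilon=0$. By Proposition 5,
$$g(\varepsilon,\gamma)=\ell(\xi^0)+\sum_{l=1}^N\varepsilon_lh(\gamma_l)+O(|\varepsilon|^2),\qquad h=(R-1)\varphi_o-\sum_{r\ne o}\varphi_r.$$
Expand the nonzero polynomial $P(\zeta\varepsilon,\gamma,\ell(\xi^0)+\zeta\theta)$ in powers of $\zeta$, and let $P_0(\varepsilon,\gamma,\theta)$ be its lowest nonzero coefficient. Substitute $\theta=(g(\zeta\varepsilon,\gamma)-\ell(\xi^0))/\zeta$, divide by that power of $\zeta$, and let $\zeta\to0$. This gives
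$$P_0\Big(\varepsilon,\gamma,\sum_l\varepsilon_lh(\gamma_l)\Big)=0.$$

The identity survives analytic continuation in each $\gamma_l$ separately. By Proposition 6, each of the $N$ terms has $3^R$ branches. Different choices give different linear forms in $\varepsilon$. So $P_0$, as a polynomial in $\theta$ over the integral domain of analytic germs, has $3^{NR}$ distinct roots. Therefore
$$3^{NR}\le\deg P\le2^{O(W+R)}.$$
For large $n$ this gives $W=\Omega(NR)=\Omega(nk^2)$.

Finally, let $\sqrt n/10<k\le n/10$. Build the route for $k_0=\lfloor\sqrt n/10\rfloor$, and add $k-k_0$ customers at port 4. Give them a deadline so close to $E$ that meeting it costs more than any schedule considered above. Since all arc costs are nonnegative, every optimal waiver contains these customers, and what remains is the problem for $k_0$. There is still room for $N\ge n/2$ probes, so $W=\Omega(nk_0^2)=\Omega(n^2)$. □

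## 8 Conclusion

The algorithm of [6] suggests bottlenecks in the course of one solve. For $k\le n/10$, finding the best $k$ deadlines to waive takes the work of about $k^2$ solves, even if a solve takes linear time. Up to a logarithmic factor, this is the complexity for general fuel curves given by an oracle. For $k\le\sqrt n$, it is also the exact deterministic complexity for the maritime and road models.

Theorem 3 concerns exact computation with real numbers. It does not rule out faster approximate or bounded-error algorithms for these two models. We also leave open whether it can be strengthened beyond $n^2$ when $k$ is much larger than $\sqrt n$, and whether the logarithm in Theorem 1 can be removed.

## References

[1] C. Bajaj. The algebraic degree of geometric optimization problems. *Discrete & Computational Geometry*, 3:177–191, 1988.

[2] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

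[3] M. Ben-Or. Lower bounds for algebraic computation trees. In *Proceedings of STOC*, pages 80–86, 1983.

[4] J. F. Buss and J. Goldsmith. Nondeterminism within P. *SIAM Journal on Computing*, 22(3):560–572, 1993.

[5] K. Fagerholt, G. Laporte, and I. Norstad. Reducing fuel emissions by optimizing speed on shipping routes. *Journal of the Operational Research Society*, 61(3):523–529, 2010.

[6] Q. He, X. Zhang, and K. Nip. Speed optimization over a path with heterogeneous arc costs. Manuscript, March 16, 2017.

[7] J. Hershberger, N. Kumar, and S. Suri. Shortest paths in the plane with obstacle violations. *Algorithmica*, 82:1813–1832, 2020.

[8] D. S. Hochbaum. Lower and upper bounds for the allocation problem and other nonlinear optimization problems. *Mathematics of Operations Research*, 19(2):390–409, 1994.

[9] T. Lickteig. Semi-algebraic decision complexity, the real spectrum, and degree. *Journal of Pure and Applied Algebra*, 110(2):131–184, 1996.

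[10] J. Matoušek. On geometric optimization with few violated constraints. *Discrete & Computational Geometry*, 14:365–384, 1995.

[11] I. Norstad, K. Fagerholt, and G. Laporte. Tramp ship routing and scheduling with speed optimization. *Transportation Research Part C*, 19(5):853–865, 2011.

[12] N. Pippenger. Computational complexity of algebraic functions. *Journal of Computer and System Sciences*, 22(3):454–470, 1981.

[13] M. I. Shamos and G. Yuval. Lower bounds from complex function theory. In *Proceedings of FOCS*, pages 268–273, 1976.

[14] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26(2):305–321, 1978.

[15] T. Vidal, D. Gribel, and P. Jaillet. Separable convex optimization with nested lower and upper constraints. *INFORMS Journal on Optimization*, 1(1):71–90, 2019.

[16] Z. Wu, K. Nip, and Q. He. A new combinatorial algorithm for separable convex resource allocation with nested bound constraints. *INFORMS Journal on Computing*, 33(3), 2021.
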